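\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\renewcommand{\b}{{\bm{b}}}
\newcommand{\x}{{\bm{x}}}
\newcommand{\y}{{\bm{y}}}
\newcommand{\z}{{\bm{z}}}
\newcommand{\s}{{\bm{s}}}
\newcommand{\w}{{\bm{w}}}
\newcommand{\bu}{{\bm{u}}}
\newcommand{\bv}{{\bm{v}}}
\newcommand{\bz}{{\bm{0}}}
\newcommand{\one}{{\bm{1}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Rect}{\mathcal{R}}
\newcommand{\bigO}{{\mathcal{O}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{A Nearly Tight Pass Lower Bound for Linear Programming in Strongly Subquadratic Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
First-order methods solve a linear program whose matrix is too large to store by reading the matrix repeatedly. We show that their best known rate is nearly optimal among all algorithms of this kind. Fix $\delta\in(0,1)$, let $n$ be large, and let $\eps\ge n^{-\delta/25}$. Consider a randomized algorithm with $n^{2-\delta}$ bits of memory that scans an $n\times n$ matrix $A$ by rows or by columns, in a worst-case numbering. It needs $\Omega(1/(\eps\log^5 n))$ passes to decide whether $A\x=\b$, $\x\ge\bz$ has a solution of $\ell_1$-norm at most one or has $\ell_1$-residual at least $\eps$ at every $\x\ge\bz$, even if the columns of $A$ have $\ell_1$-norm at most one. The same bound holds for approximating the value of a packing linear program to relative error $\eps$. Both bounds match known methods up to logarithmic factors, and neither restricts what the algorithm computes or stores within its memory.
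\end{abstract}

\section{Introduction}
When the matrix of a linear program (LP) does not fit in memory, the cost of a solver is governed by how often it must return to that matrix. A first-order method keeps a few vectors and reads the matrix a constant number of times per iteration. One may hope to do much better by keeping more, for instance a large sample of the entries, a sketch, a preconditioner, or the rows and columns that appear to matter.

We study this question for the saddle point problem
\begin{equation}\label{eq:saddle}
 \min_{\x\ge\bz,\ \one^T\x\le\xi}\ \ \max_{\Vert\y\Vert_\infty\le\eta}\ \ \bm{c}^T\x+\y^T(\b-A\x),
\end{equation}
also called a box-simplex game, and for the packing problem
\begin{equation}\label{eq:packing}
 \max\{\one^T\x:\ A\x\le\b,\ \x\ge\bz\},\qquad A\ge0,\quad \b>\bz.
\end{equation}
Hough and Vavasis \cite{HV} reduce a standard-form LP to \eqref{eq:saddle} and solve it with the Frank-Wolfe methods FWLP and FWLP-P. They prove that FWLP-P reaches error $\eps$ in $\bigO(1/\eps^2)$ iterations, argue that an iteration needs only a part of $A$, and ask how infeasibility can be detected. Our aim is to determine how far any method can get while holding only a part of $A$.

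The best known dependence on $\eps$ is linear in $1/\eps$. Suppose that $A$ is $n\times n$, that its columns have $\ell_1$-norm at most one, and that $\xi=\eta=1$. Sherman's method \cite{Sherman}, as refined in \cite{JT}, solves \eqref{eq:saddle} with $\bigO(\eps^{-1}\log n)$ matrix-vector products. Assadi et al.\ \cite[Theorem 5]{AJJST} compute the value of \eqref{eq:saddle} in $\bigO(\eps^{-1}\log n\log(1/\eps))$ passes and $\bigO(n)$ words of memory when $\Vert\b\Vert_1\le1$. Diakonikolas and Kornowski \cite{DK} solve \eqref{eq:packing} to relative error $\eps$ with $\bigO(\eps^{-1}\log n\log(n/\eps))$ exact products.

We prove that for both problems $\Omega(1/(\eps\log^5n))$ passes are necessary, even with $n^{2-\delta}$ bits of memory and randomization, provided that $\eps\ge n^{-\delta/25}$ and the rows and columns come in a worst-case order. In this range, raising the memory from linear to nearly quadratic saves at most a polylogarithmic factor. For \eqref{eq:saddle}, the hard task is precisely that of detecting infeasibility.

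The closest earlier lower bound is also in \cite{DK}. It shows that $\Omega(\eps^{-1}\log(1/\eps))$ products are needed for \eqref{eq:packing} by a deterministic algorithm that sees $A$ only through products. Such bounds do not cover algorithms that inspect entries. The exponent one is also not automatic: for matrix games with additive error, the number of products needed is $\eps^{-2/3}$ up to logarithmic factors \cite{KOS,KS,WF}. In the streaming model, Assadi, Karpov and Zhang \cite{AKZ} show that $p$ passes over a two-dimensional LP with $n$ constraints require $\Omega(n^{1/(2p)}/p^3)$ memory, which is less than one word per constraint. Assadi, Chen and Khanna \cite{ACK} prove polynomial pass bounds for weighted minimum cuts, but their weights grow exponentially with the number of passes. For approximate matching, Assadi and Sundaresan \cite{AS} obtain a conditional bound of $\Omega(\log(1/\eps))$ passes.

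Our LP is feasible when a hidden path through a layered network reaches the sink. This is a form of pointer chasing \cite{NW1} in which, as in \cite{ACK}, each pointer is itself expensive to find. The difficulty is that the algorithm may keep $n^{1-\delta}$ bits about every row and every column. We therefore let the usability of an edge depend on an instance of $k$-fold Forrelation \cite{Aar,AA}, a problem from quantum query complexity whose classical hardness is studied in \cite{Tal,BS,SSW}. The main new step is to evaluate this instance with a well-scaled linear system that can be shared by many edges without interference.

Section~\ref{sec:model} states the model and the results. The hard instances are built in Section~\ref{sec:construction} and analyzed in Section~\ref{sec:analysis}. Section~\ref{sec:fom} draws consequences for first-order methods.

\section{Streaming algorithms and the main results}\label{sec:model}
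A \emph{streaming algorithm} with $S$ bits of memory reads the entries of $A$ in passes. Before each pass it chooses, as a function of its memory, either row-major or column-major order. It cannot renumber the rows or columns. It knows its position in the stream and all data other than $A$, and after each entry it may update its memory by an arbitrary function. A randomized algorithm is a probability distribution over such algorithms, so random bits are free. Logarithms are to base two.

In both theorems, $\delta\in(0,1)$ is fixed, $c>0$ is a constant depending only on $\delta$, $n$ is sufficiently large in terms of $\delta$, and
\begin{equation}\label{eq:L}
 n^{-\delta/25}\le\eps\le1,\qquad L:=\left\lfloor\frac{c}{\eps\log^5n}\right\rfloor.
\end{equation}

\begin{theorem}\label{thm:lp}
There is a vector $\b$ with $\Vert\b\Vert_1\le1$ for which every randomized streaming algorithm with $n^{2-\delta}$ bits of memory needs at least $L$ passes to distinguish, with success probability $3/5$, between the cases
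\begin{enumerate}[label=(\roman*)]
\item $A\x=\b$ for some $\x\ge\bz$ with $\one^T\x\le1$;
\item $\Vert A\x-\b\Vert_1\ge\eps$ for every $\x\ge\bz$.
\end{enumerate}
Here $A$ ranges over $n\times n$ matrices whose columns have $\ell_1$-norm at most one and whose entries are rationals of $\bigO(\log n)$ bits.
\end{theorem}

\begin{theorem}\label{thm:packing}
There are a positive integer vector $\b$ and a number $W\in(0,n]$ for which every randomized streaming algorithm with $n^{2-\delta}$ bits of memory needs at least $L$ passes to distinguish, with success probability $3/5$, whether the value of \eqref{eq:packing} equals $W$ or is at most $(1-\eps)W$. Here $A$ ranges over matrices of a fixed size, at most $n\times n$, with entries in $\{0,1,\ldots,n\}$.
\end{theorem}

Theorem~\ref{thm:lp} applies to \eqref{eq:saddle} with $\bm{c}=\bz$ and $\xi=\eta=1$, whose value is then zero or at least $\eps$. Since both orders of reading are allowed, Theorem~\ref{thm:packing} also holds for the dual covering problem.

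\section{Construction of the hard instances}\label{sec:construction}
From now on, implied constants depend only on $\delta$, and we assume $L\ge1$, as otherwise there is nothing to prove. Let $r:=\lceil16/\delta\rceil$, and let $R$ be the largest power of four with $R^{r+5}\le n$. Put
\[
 N:=R^{r+1},\quad J:=R^{r-3},\quad k:=2r+1,\quad \gamma:=2^{-k},\quad \lambda:=r\log R,\quad T:=\lambda L.
\]
We have $n<(4R)^{r+5}$, $(2-\delta)(r+5)<2r-6$ and $r+5\le22/\delta$. Hence, for large $n$,
\begin{equation}\label{eq:params}
 n^{2-\delta}\le R^{2r-6},\qquad 1/\eps\le R,\qquad T\le cR/\log^4n.
\end{equation}

\subsection{Hiding a pattern in a vector of signs}
We need an orthogonal matrix that is fast to apply and has no large concentrated part.

\begin{lemma}\label{lem:U}
There is a symmetric orthogonal $N\times N$ matrix $U$, block diagonal with $R$ blocks of order $R^r$, such that:
\begin{enumerate}[label=(\roman*)]
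\item every submatrix with at most $J$ rows and at most $J$ columns has spectral norm at most $1/R$;
\item every entry is $\bigO(\sqrt{R^{-r}\log R})$ in absolute value;
\item $U$ is a product of $\lambda$ orthogonal matrices, each having four nonzero entries $\pm1/2$ in every column.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $M=R^r=4^{\lambda/2}$, and let $H$ be the $(\lambda/2)$-th Kronecker power of a symmetric orthogonal $4\times4$ matrix with entries $\pm1/2$. Let $D$ be diagonal with independent uniform signs. The main lemma of Rudelson and Vershynin \cite[Section 3]{RV}, applied to the rows of $\sqrt M H$, gives
\[
 \E\max_{|V|\le s}\Vert (HDH)_{V,V}\Vert_2\le C\sqrt{s/M}\,\log^2M\qquad(2\le s\le M)
\]
for an absolute constant $C$. For $s=2J$ the right-hand side is $o(1/R)$. Thus $HDH$ satisfies (i) with probability $1-o(1)$. Each entry of $HDH$ is an average of $M$ independent signs, so (ii) holds with probability $1-o(1)$ by Hoeffding's inequality. Fix a $D$ with both properties, and take $R$ diagonal copies of $HDH$ as $U$. For (iii), apply the Kronecker factors one at a time and absorb $D$ into one of them.
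\end{proof}

Let $d:=(k+1)N$. For $\z=(\z_0,\ldots,\z_k)\in\{\pm1\}^d$, write $Z_i=\diag(\z_i)$ and define
\[
 \Phi(\z):=\frac1N\,\one^TZ_kUZ_{k-1}U\cdots Z_1UZ_0\one .
\]
We use the distribution of Tal \cite{Tal} to make $\Phi$ large. Take independent standard Gaussian vectors $X_1,\ldots,X_k$ of length $N$, and let $\nu$ be the law of
\[
 \z_0=\sgn X_1,\qquad \z_i=\sgn(UX_i)\circ\sgn X_{i+1}\quad(0<i<k),\qquad \z_k=\sgn(UX_k),
\]
where $\circ$ is the entrywise product. The next lemma says that $\nu$ looks uniform on any $J$ coordinates, in the multiplicative sense introduced by Aaronson \cite{Aar}. A \emph{subcube} of codimension $j$ is a set of sign vectors obtained by fixing $j$ coordinates.

\begin{lemma}\label{lem:subcube}
Every subcube $C$ of codimension $j\le J$ satisfies $2^j\nu(C)\ge1-3/R$.
\end{lemma}
\begin{proof}
Suppose that $C$ fixes $\z_i$ to the value $\zeta_i$ on the index set $V_i$. Let $\sigma_i$ be the restriction of $\sgn X_i$ to $V_{i-1}$, and let $\sigma_i'$ be the restriction of $\sgn(UX_i)$ to $V_i$. Each of these is uniform, and the pairs $(\sigma_i,\sigma_i')$ are independent. The event $C$ reads
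\[
 \sigma_1=\zeta_0,\qquad \sigma_{i+1}=\zeta_i\circ\sigma_i'\quad(0<i<k),\qquad \sigma_k'=\zeta_k.
\]
Define $(\mathcal{T}_if)(\sigma')=\E[f(\sigma_i)\mid\sigma_i'=\sigma']$ and $(\mathcal{M}_if)(\sigma)=f(\zeta_i\circ\sigma)$. Norms and inner products are taken with respect to uniform probability measures. If $f$ and $f'$ are the densities of the point masses at $\zeta_0$ and $\zeta_k$, then summing over $\sigma_1',\ldots,\sigma_{k-1}'$ gives
\[
 2^j\nu(C)=\langle f',\mathcal{T}_k\mathcal{M}_{k-1}\mathcal{T}_{k-1}\cdots\mathcal{M}_1\mathcal{T}_1f\rangle .
\]

We recall Nelson's theorem \cite[Theorem 5.1]{Janson}. If two standard Gaussian vectors are jointly Gaussian and their cross-covariance has spectral norm at most $\theta$, then conditional expectation from one to the other is a contraction from $L^p$ to $L^q$ whenever $1<p\le q$ and $(q-1)\theta^2\le p-1$. On functions of mean zero it has $L^2$-norm at most $\theta$. By Lemma~\ref{lem:U}(i), this applies with $\theta=1/R$ to the Gaussian vectors whose signs are $\sigma_i$ and $\sigma_i'$. Conditioning further on signs increases no norm, so both conclusions hold for $\mathcal{T}_i$ and its adjoint.

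Now $\Vert f\Vert_{1+1/J}=2^{|V_0|/(J+1)}\le2$, each $\mathcal{M}_i$ is an isometry, and $R^{2r}/J\ge1$. Therefore $F:=\mathcal{M}_r\mathcal{T}_r\cdots\mathcal{M}_1\mathcal{T}_1f$ has mean one and $\Vert F\Vert_2\le2$. The same holds for $F':=\mathcal{M}_{r+1}\mathcal{T}_{r+2}^*\cdots\mathcal{M}_{k-1}\mathcal{T}_k^*f'$. It follows that
\[
 2^j\nu(C)=\langle F',\mathcal{T}_{r+1}F\rangle=1+\langle F'-1,\mathcal{T}_{r+1}(F-1)\rangle\ge1-3/R.\qedhere
\]
\end{proof}

\subsection{Splitting the signs and evaluating the pattern}
Let $d_*:=2\lambda R^rd$ and $h:=4\lceil\log(d_*R)\rceil$. An \emph{input} is a pair $(\alpha,\beta)$, each part consisting of $d$ strings of $h$ bits. It encodes the $d$ signs $z_j=(-1)^{\langle\alpha_j,\beta_j\rangle}$. A \emph{null} input is a uniformly random one. A \emph{planted} input is obtained by drawing $\z$ from $\nu$ and then drawing $(\alpha,\beta)$ uniformly among the inputs that encode $\z$.

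Under a null input the signs are independent and have mean $2^{-h}$. If $\pi$ denotes their law, then
\begin{equation}\label{eq:bias}
 \pi(\z)\le2^{-d}(1+2^{-h})^d,\qquad (1+2^{-h})^{d_*}\le1+1/R.
\end{equation}

We evaluate $\Phi$ in $\ell:=(k+1)h+k\lambda=\bigO(\log R)$ stages. Stage $t$ applies the matrix $D_t:=\diag((-1)^{\alpha_{t,a}\beta_{t,a}})_{a\in[N]}$, where $\alpha_{t,a}$ and $\beta_{t,a}$ are single bits, followed by a fixed matrix $F_t$. Multiplication by $Z_i$ takes $h$ stages, in which $F_t=I$ and $(\alpha_{t,a},\beta_{t,a})$ runs through the pairs of bits that encode the $a$th entry of $\z_i$. Multiplication by $U$ takes $\lambda$ stages, in which the bits are set to zero and $F_t$ runs through the factors of Lemma~\ref{lem:U}(iii). Finally, we replace $F_\ell=I$ by the row vector $\one^T$. Define forward and backward vectors by
\[
 \bv_0=\one,\quad \bv_t=F_tD_t\bv_{t-1},\qquad \w_\ell=1,\quad \w_{t-1}=D_tF_t^T\w_t,
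\]
so that $\bv_\ell=\one^T\w_0=N\Phi(\z)$.

Let $\rho:=\lceil C_0\log^{3/2}R\rceil$, with $C_0$ a large constant. Call an input \emph{accepting} if $\Phi(\z)\ge\gamma/2$ and $\Vert\bv_t\Vert_\infty\le\rho$ for all $t<\ell$. Call it \emph{rejecting} if $\Phi(\z)\le\gamma/4$ and $\Vert\w_t\Vert_\infty\le\rho$ for all $t$.

\begin{lemma}\label{lem:typical}
A planted input is accepting with probability at least $1-R^{-2}$, and a null input is rejecting with probability at least $1-R^{-2}$.
\end{lemma}
\begin{proof}
Both properties depend only on $\z$. By \eqref{eq:bias}, we may replace $\pi$ by the uniform law at the cost of a factor two in the failure probability.

Under $\nu$ we have $\Phi=\one^T\Gamma_k\cdots\Gamma_1\one/N$, where the matrices
\[
 \Gamma_i=\diag(\sgn UX_i)\,U\diag(\sgn X_i)
\]
are independent. Their entries satisfy $\E(\Gamma_i)_{ab}=\frac2\pi U_{ab}\arcsin U_{ab}\ge\frac12U_{ab}^2$. The matrix $(U_{ab}^2)$ is doubly stochastic, so $\E\Phi\ge\gamma$. Under the uniform law, $\E\Phi=0$. Under either law, $\Phi$ is the average of $R$ independent terms in $[-1,1]$, one for each block of $U$. The condition on $\Phi$ therefore fails with probability at most $\exp(-R\gamma^2/32)$.

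For the forward vectors, put $\bm\psi_0=\one$ and $\bm\psi_{i+1}=UZ_i\bm\psi_i$. Under $\nu$, the tuple $(\z_0,\ldots,\z_{k-1})$ is uniform, because $\z_i$ contains the fresh factor $\sgn X_{i+1}$. Each block of $\bm\psi_i$ has squared norm $R^r$. Given $\bm\psi_i$, each entry of $\bm\psi_{i+1}$ is thus a weighted sum of independent signs with variance $\bigO(\log R)$, by Lemma~\ref{lem:U}(ii). Hoeffding's inequality gives $\Vert\bm\psi_i\Vert_\infty=\bigO(\log R)$ for all $i$, except with probability $R^{-4}$.

Up to the signs of its entries, each $\bv_t$ with $t<\ell$ has the form $OZ_i\bm\psi_i$, where $i<k$ and $O$ is a fixed orthogonal matrix. Given $\bm\psi_i$, its entries have variance at most $\Vert\bm\psi_i\Vert_\infty^2$. A second application of Hoeffding's inequality bounds all these entries by $\rho$, except with a further probability $R^{-4}$. For uniform $\z$, the backward vectors are treated in the same way, with the stages reversed.
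\end{proof}

\subsection{Testing an input with a linear system}
The following \emph{gadget} has a matrix that does not depend on the input. The input enters only through the constant term.

\begin{lemma}\label{lem:gadget}
Put $\eta_0:=8\rho/\gamma$. There are a matrix $G$ with $\bigO(N\ell)$ rows and columns, a vector $\bar\x$ with $\Vert\bar\x\Vert_1=12\rho\ell+1$, and vectors $\bu(\alpha)$ and $\bu'(\beta)$, such that:
\begin{enumerate}[label=(\roman*)]
\item The columns of $G$ have $\ell_1$-norm at most $5$. The entrywise maxima of $|\bu(\alpha)|$ over $\alpha$ and of $|\bu'(\beta)|$ over $\beta$ have $\ell_1$-norm at most $3\rho\ell$. The rows in which $\bu$ varies are disjoint from those in which $\bu'$ varies.
\item For an accepting input, $G\x+\bu(\alpha)+\bu'(\beta)=\bz$ has a solution with $\bz\le\x\le\bar\x$.
\item For a rejecting input, there is a $\y$ with $G^T\y\le\bz$, $\bu(\alpha)^T\y=-1$, $\bu'(\beta)^T\y=0$ and $\Vert\y\Vert_\infty\le\eta_0$.
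\end{enumerate}
\end{lemma}
\begin{proof}
The rows are \emph{wires} and \emph{tokens}. There are $N$ wires at each level $t=0,\ldots,\ell-1$ and one output wire at level $\ell$. There are tokens $\mathsf{A}(t,a,\sigma)$ and $\mathsf{B}(t,a,\sigma)$ for $t\in[\ell]$, $a\in[N]$ and $\sigma\in\{0,1\}$.

For $t\in[\ell]$, $a\in[N]$, $\sigma,\sigma'\in\{0,1\}$ and $s\in\{\pm1\}$, the matrix $G$ has a \emph{gate} column. It contains
\begin{itemize}
\item $-s$ on wire $a$ of level $t-1$;
\item $s(-1)^{\sigma\sigma'}$ times the $a$th column of $F_t$ on the wires of level $t$;
\item $-1$ on each of $\mathsf{A}(t,a,\sigma)$ and $\mathsf{B}(t,a,\sigma')$.
\end{itemize}
In addition, every token and the output wire have a \emph{slack} column, whose only nonzero entry is $-1$ in that row. Let $\bar\x$ be $1$ on the slack of the output and $\rho/N$ elsewhere.

The vector $\bu(\alpha)$ is $1/N$ on each wire of level $0$, $-\gamma/2$ on the output, and $\rho/N$ on each token $\mathsf{A}(t,a,\alpha_{t,a})$. The vector $\bu'(\beta)$ is $\rho/N$ on each token $\mathsf{B}(t,a,\beta_{t,a})$. Their other entries are zero. We call the tokens just listed \emph{supplied}. Property (i) is immediate.

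For (ii), give the value $|v_{t-1,a}|/N$ to the gate with $\sigma=\alpha_{t,a}$, $\sigma'=\beta_{t,a}$ and $s$ the sign of $v_{t-1,a}$. Give zero to the other gates. The gates of stage $t$ then contribute $-\bv_{t-1}/N$ to level $t-1$ and $\bv_t/N$ to level $t$. All wires below level $\ell$ are therefore balanced. The output has surplus $\Phi-\gamma/2\in[0,1]$, and each token has a surplus in $[0,\rho/N]$. The slacks remove these surpluses.

For (iii), let $\y_0$ equal $\w_t$ on the wires of level $t$, zero on the supplied tokens, and $2\rho$ on the other tokens. Slack columns have nonpositive inner product with $\y_0$. By the recursion for $\w_t$, the wires of a gate column contribute
\[
 s\left((-1)^{\sigma\sigma'+\alpha_{t,a}\beta_{t,a}}-1\right)w_{t-1,a}
\]
to its inner product with $\y_0$. This is zero if both of its tokens are supplied. Otherwise it is at most $2\rho$, while the tokens contribute at most $-2\rho$. Thus $G^T\y_0\le\bz$. Finally, $\bu'(\beta)^T\y_0=0$ and $\bu(\alpha)^T\y_0=\Phi-\gamma/2\le-\gamma/4$. Take $\y=\y_0/(\gamma/2-\Phi)$.
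\end{proof}

\subsection{Sharing the gadgets in a network}
The network has nodes $(i,p)$ for $0\le i\le T$ and $p\in\{0,1\}^\lambda$. For $i\in[T]$ and $q\in\{0,1\}$, the edge $e=(i,p,q)$ of layer $i$ leads from $(i-1,p)$ to $(i,p_2\cdots p_\lambda q)$. The source is $(0,0\cdots0)$, and all nodes $(T,p)$ are merged into one sink. Every edge $e$ carries an input $(\alpha_e,\beta_e)$ and has a midpoint. Nodes and midpoints are called \emph{stations}.

One gadget per edge would make the LP too large, so we share gadgets using the polynomial designs of \cite{NW2}. Let $\F$ be the field with $R$ elements. Since $2^\lambda=R^r$, we may identify each $p$ with a different polynomial $f_p$ over $\F$ of degree less than $r$. We take one copy of the gadget for each $(i,q,s,s')\in[T]\times\{0,1\}\times\F^2$. The edge $(i,p,q)$ \emph{uses} the $R$ copies $(i,q,s,f_p(s))$, $s\in\F$.

We now define a system $A\x=\b$. Its rows are the stations and the rows of all the copies. The vector $\b$ is $-1$ at the source, $1$ at the sink and zero elsewhere. The columns of $A$ include those of all the copies of $G$. With $K:=3\rho\ell+2$, every edge $e$ also gives two \emph{edge columns}, which are $1/K$ times the following vectors:
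\begin{itemize}
\item (first half) $-1$ at the tail, $1$ at the midpoint, and $\bu(\alpha_e)/R$ in each copy used by $e$;
\item (second half) $-1$ at the midpoint, $1$ at the head, and $\bu'(\beta_e)/R$ in each copy used by $e$.
\end{itemize}

The columns are divided into \emph{groups} $g$ with \emph{masses} $m_g$. In each layer, the first halves form a group of mass $K$, and so do the second halves. For each $i$, each $s$ and each column $j$ of $G$, the $2R$ occurrences of that column in the copies $(i,\cdot,s,\cdot)$ form a group of mass $\bar x_j/R$. We add one zero column to every group. The resulting matrix has $\bigO(TR^2N\ell)=o(n)$ rows and columns, and every column has $\ell_1$-norm at most $5$.

Let $\kappa_{ag}$ be twice the maximum of $|A_{aj}|$ over all $j\in g$ and all inputs. Put
\begin{equation}\label{eq:W}
 W:=\sum_gm_g=\bigO(T\rho\ell),\qquad \omega:=\frac{3r\rho\ell\eta_0}{R}=\bigO\left(\frac{\log^4R}{R}\right).
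\end{equation}
Note that $\eta_0W=\bigO(L\log^5n)$. By \eqref{eq:L} and \eqref{eq:params}, we can choose $c$ so small that
\begin{equation}\label{eq:c}
 T\omega\le1/4,\qquad 40\eta_0W\le1/\eps.
\end{equation}
A \emph{side edge} of a path is an edge that leaves a node of the path but does not belong to the path.

\begin{lemma}\label{lem:network}
\begin{enumerate}[label=(\roman*)]
\item Suppose that all edges of some path from the source to the sink have accepting inputs. Then $A\x=\b$ has a solution $\x\ge\bz$ with $\sum_{j\in g}x_j=m_g$ for every group $g$.
\item Suppose that some path from the source stops before the sink and that all its side edges have rejecting inputs. Then there is a $\y$ with
\[
 \b^T\y=1,\qquad \Vert\y\Vert_\infty\le\eta_0,\qquad \sum_a|y_a|\kappa_{ag}\le20\eta_0\ \text{ for all }g,
\]
such that $(A^T\y)_j\le\omega/K$ for edge columns and $(A^T\y)_j\le0$ for all other columns. At stations, $\y$ takes only the values $0$ and $-1$.
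\end{enumerate}
\end{lemma}
\begin{proof}
For (i), give the value $K$ to both halves of each edge of the path. In every copy used by such an edge, take $1/R$ times the solution from Lemma~\ref{lem:gadget}(ii). This solves $A\x=\b$ and exceeds no mass. The zero columns make up the masses.

For (ii), let $\y$ be $-1$ at the nodes of the path and at the midpoints of its edges. In every copy used by a side edge, let $\y$ be the vector of Lemma~\ref{lem:gadget}(iii) for that edge, and call such a copy \emph{active}. Let $\y$ be zero elsewhere. The two edges leaving a node use disjoint sets of copies, so $\y$ is well defined. Clearly $\b^T\y=1$ and $\Vert\y\Vert_\infty\le\eta_0$, and $(A^T\y)_j\le0$ except possibly for edge columns. We compute $K(A^T\y)_j$ for the three kinds of edges.
\begin{itemize}
\item An edge of the path uses no active copy, so both halves give zero.
\item For a side edge, the first half gives $1+0-1=0$. The second half gives the value of $\y$ at the head, which is nonpositive.
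\item For any other edge, $\y$ vanishes at the tail and the midpoint, and is nonpositive at the head. Distinct polynomials $f_p$ agree at fewer than $r$ points, so the edge uses fewer than $r$ active copies. Each of them contributes at most $3\rho\ell\eta_0/R$, and each half therefore gives at most $\omega$.
\end{itemize}

It remains to bound $\sum_a|y_a|\kappa_{ag}$. A group of edge columns meets at most two stations where $\y\ne0$, and at most $2R$ active copies. Over the rows of one copy, the numbers $\kappa_{ag}$ sum to at most $6\rho\ell/(RK)\le2/R$. The total is at most $4+4\eta_0$. Any other group meets at most two active copies, and in each of them the $\kappa_{ag}$ sum to at most $10$. The total is then at most $20\eta_0$.
\end{proof}

\section{Analysis of streaming algorithms}\label{sec:analysis}
Divide the layers into $L$ consecutive \emph{blocks} of $\lambda$ layers. The inputs of block $j$ encode $d_*$ signs, and we denote their two parts by $\alpha^j$ and $\beta^j$. Let $\mu_0$ be the uniform law of $(\alpha^j,\beta^j)$. For a path $P$ across the block, let $\mu_P$ be the law in which the inputs are independent, planted on the edges of $P$, and null elsewhere.

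We first show that a small amount of information about a block cannot reveal a randomly placed path. We then derive a recursion which says that a pass advances by at most one block.

\subsection{Bounding the information about one block}
A \emph{rectangle} is a set $\Rect=\mathcal{A}\times\mathcal{B}$ of pairs $(\alpha^j,\beta^j)$. Its \emph{deficiency} is $-\log\mu_0(\Rect)$. The next lemma is a one-sided variant of the junta theorem of G\"o\"os et al.\ \cite{GLMWZ}. Its proof follows the density-restoring method of \cite{GLMWZ,GPW}.

\begin{lemma}\label{lem:junta}
Let $(\alpha,\beta)$ be uniform on a nonempty rectangle of deficiency $\Delta$, and let $\z\in\{\pm1\}^{d_*}$ be the encoded signs. There is a random subcube $C$, of expected codimension at most $\Delta$, such that for every $\bm\zeta$,
\[
 \PP(\z=\bm\zeta)\ge(1-2/R)\,\E\left[\frac{1_C(\bm\zeta)}{|C|}\right].
\]
\end{lemma}
\begin{proof}
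We reveal information about $(\alpha,\beta)$ in steps. We maintain a set $I$ of coordinates, initially empty, such that conditionally on what has been revealed, $\alpha$ and $\beta$ are independent and $\z_I$ is constant. With $\mathsf{H}$ the entropy under the current conditional law, define the potential
\[
 \Psi:=\bigl(h|I^c|-\mathsf{H}(\alpha_{I^c})\bigr)+\bigl(h|I^c|-\mathsf{H}(\beta_{I^c})\bigr)+|I|.
\]
Initially $\Psi=\Delta$, and always $\Psi\ge|I|$.

Suppose that for some nonempty $V\subseteq I^c$, the string $\alpha_V$ takes some value with probability $p>2^{-3h|V|/4}$. Reveal whether it takes this value. If it does, then $\z_V$ is a function of $\beta$ alone; reveal $\z_V$ and add $V$ to $I$. A value of $\beta_V$ with such a probability is treated symmetrically. A step preserves the two invariants, and it either enlarges $I$ or shrinks the support, so the process ends.

The first revelation lowers the expected entropy of $\alpha_{I^c}$ by the binary entropy of $p$, which is at most $p\log(3/p)$. With probability $p$ the set $V$ is then added to $I$, with the following effects. The first term of $\Psi$ falls by $h|V|$, since $\alpha_V$ is constant. The second term rises in expectation by at most $|V|$, since dropping coordinates does not increase it and $\z_V$ has $|V|$ bits. The third term rises by $|V|$. As $h\ge16$, the expected change of $\Psi$ is at most
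\[
 p\left(\tfrac34h|V|+\log3-h|V|+2|V|\right)\le0.
\]
Hence $\E|I|\le\Delta$ at the end. Let $C$ be the subcube determined by the final $\z_I$.

In a final state, for each nonempty $V\subseteq I^c$, the probability vectors of $\alpha_V$ and $\beta_V$ have squared Euclidean norm at most $2^{-3h|V|/4}$. The matrix $((-1)^{\langle a,b\rangle})$ of order $2^{h|V|}$ has spectral norm $2^{h|V|/2}$. It follows that $|\E\prod_{j\in V}z_j|\le2^{-h|V|/4}$. By Fourier inversion, every point of $C$ has conditional probability at least
\[
 \frac{1}{|C|}\Bigl(1-\bigl((1+2^{-h/4})^{d_*}-1\bigr)\Bigr)\ge\frac{1-2/R}{|C|}.
\]
Averaging over the final states completes the proof.
\end{proof}

For a nonempty rectangle $\Rect$ and a path $P$ across the block, put
\[
 \phi(\Rect,P):=\max\left\{0,\ 1-\frac{\mu_P(\Rect)}{\mu_0(\Rect)}\right\}\in[0,1].
\]

\begin{lemma}\label{lem:block}
Let $\Rect$ have deficiency $\Delta$. Let $P$ start at a uniformly random entry node of the block and follow $\lambda$ independent uniform bits. Then
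\[
 \E_P\,\phi(\Rect,P)\le\frac{3(\lambda+1)}{R}+\frac{\Delta}{2R^rJ}.
\]
\end{lemma}
\begin{proof}
The density of $\mu_P$ with respect to $\mu_0$ is $\prod_{e\in P}\nu(\z_e)/\pi(\z_e)$, where $\z_e$ is the sign vector of edge $e$. Write the subcube of Lemma~\ref{lem:junta} as a product of subcubes $C_e$, one for each edge, with codimensions $j_e$. Then
\begin{align*}
 \frac{\mu_P(\Rect)}{\mu_0(\Rect)}
 &\ge\Bigl(1-\frac1R\Bigr)\E_{\mu_0}\Bigl[\,\prod_{e\in P}2^d\nu(\z_e)\Bigm|\Rect\Bigr]
 &&\text{(by \eqref{eq:bias})}\\
 &\ge\Bigl(1-\frac3R\Bigr)\E_C\prod_{e\in P}2^{j_e}\nu(C_e)
 &&\text{(by Lemma~\ref{lem:junta})}\\
 &\ge\Bigl(1-\frac3R\Bigr)^{\lambda+1}\PP_C(j_e\le J\text{ for all }e\in P)
 &&\text{(by Lemma~\ref{lem:subcube})}.
\end{align*}
By Markov's inequality, $\phi(\Rect,P)\le3(\lambda+1)/R+\sum_{e\in P}\E j_e/J$. Each edge of the block lies on $P$ with probability $1/(2R^r)$, and $\sum_e\E j_e\le\Delta$.
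\end{proof}

\subsection{Deriving a recursion over the passes}
Let $Q=(Q_1,\ldots,Q_L)$ consist of independent uniform strings of $\lambda$ bits. Following these bits from the source gives a path to the sink. Its part $P_j$ in block $j$ starts at the node labeled $Q_{j-1}$, where $Q_0=0\cdots0$, and follows $Q_j$. For $0\le t\le L$, let $\PP_t$ be the joint law of $Q$ and the inputs in which, given $Q$, the blocks are independent, and block $j$ has law $\mu_{P_j}$ if $j\le t$ and law $\mu_0$ if $j>t$.

Number the columns so that the edge columns come first, from block $L$ down to block $1$, with the first halves of each block before its second halves. Number the rows in the same way, with the $\mathsf{A}$-tokens of each block before its $\mathsf{B}$-tokens. In either order of reading, a pass then splits into $2L$ consecutive segments that depend only on
\begin{equation}\label{eq:order}
 \alpha^L,\ \beta^L,\ \alpha^{L-1},\ \beta^{L-1},\ \ldots,\ \alpha^1,\ \beta^1,
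\end{equation}
respectively. The remaining rows or columns are constant and are included in the last segment.

\begin{theorem}\label{thm:passes}
Consider a deterministic algorithm with $S\le R^{2r-6}$ bits of memory that makes $L-1$ passes over a stream of the form \eqref{eq:order}. The laws of its final state under $\PP_L$ and $\PP_{L-1}$ have total variation distance $o(1)$.
\end{theorem}
\begin{proof}
For $t\in[L]$, let $\tau_t$ list the memory states at all segment boundaries up to the moment in pass $t$ when block $t$ is about to be read. In particular, $\tau_L$ ends with the state after $L-1$ passes. Each $\tau_t$ has at most $2L^2S$ bits.

The inputs produce a given list $\tau$ exactly when every segment read carries the state recorded before it to the state recorded after it. This is a separate condition on each $\alpha^j$ and each $\beta^j$. Hence these inputs form a product of rectangles $\Rect_j(\tau)$, one per block, and
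\begin{equation}\label{eq:product}
 \PP_i(\tau\mid Q)=\prod_{j\le i}\mu_{P_j}(\Rect_j(\tau))\prod_{j>i}\mu_0(\Rect_j(\tau)).
\end{equation}

Let $\theta_t$ be the total variation distance between the laws of $(Q,\tau_t)$ under $\PP_t$ and $\PP_{t-1}$. Block $1$ has not been read when $\tau_1$ ends, so $\theta_1=0$. For $t<L$, equation \eqref{eq:product} gives
\[
 \theta_{t+1}=\E_{\PP_t}\,\phi(\Rect_{t+1}(\tau_{t+1}),P_{t+1}).
\]
By \eqref{eq:order}, block $t+1$ is not read between the ends of $\tau_t$ and $\tau_{t+1}$. Thus $\Rect_{t+1}(\tau_{t+1})=\Rect_{t+1}(\tau_t)$, and the integrand is a function of $(Q,\tau_t)$ with values in $[0,1]$. Changing the measure yields the recursion
\begin{equation}\label{eq:recursion}
 \theta_{t+1}\le\theta_t+\E_{\PP_{t-1}}\,\phi(\Rect_{t+1}(\tau_t),P_{t+1}).
\end{equation}

Under $\PP_{t-1}$, the inputs are independent of $(Q_t,Q_{t+1})$. The path $P_{t+1}$ is therefore independent of $\tau_t$ and distributed as in Lemma~\ref{lem:block}. Moreover, block $t+1$ is uniform and independent of the other blocks, so given $\tau_t$ it is uniform on $\Rect_{t+1}(\tau_t)$. The expected deficiency of this rectangle is consequently the mutual information between block $t+1$ and $\tau_t$, which is at most $2L^2S$. Applying Lemma~\ref{lem:block} in \eqref{eq:recursion} and summing, we find
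\[
 \theta_L\le L\left(\frac{3(\lambda+1)}{R}+\frac{L^2S}{R^{2r-3}}\right)\le\frac{6T}{R}+\frac{L^3}{R^3}=o(1),
\]
where the last step uses \eqref{eq:params}.
\end{proof}

\subsection{Proving the lower bounds}
By Lemma~\ref{lem:typical} and a union bound over at most $T+1$ edges, the hypothesis of Lemma~\ref{lem:network}(i) holds with probability $1-o(1)$ under $\PP_L$. Likewise, the hypothesis of Lemma~\ref{lem:network}(ii) holds with probability $1-o(1)$ under $\PP_{L-1}$, for the path $P_1\cdots P_{L-1}$, whose side edges all have null inputs.

Suppose that a randomized algorithm with $n^{2-\delta}$ bits and fewer than $L$ passes told these two cases apart with success probability $3/5$. Its acceptance probabilities under $\PP_L$ and $\PP_{L-1}$ would differ by at least $1/5-o(1)$. The same would hold for some fixed choice of its random bits, contrary to \eqref{eq:params} and Theorem~\ref{thm:passes}. It thus suffices to translate the two cases of Lemma~\ref{lem:network} into the two cases of each theorem, keeping the form \eqref{eq:order}.

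\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Take the system $(A/8)\x=\b/(8W)$, padded with zeros to size $n\times n$. It has the required scaling and bit length. In case (i) of Lemma~\ref{lem:network}, dividing the solution by $W$ gives a nonnegative solution whose entries sum to one.

In case (ii), assign the height $2i$ to the nodes $(i,p)$ and the height $2i-1$ to the midpoints of layer $i$. Obtain $\y'$ from $\y$ by subtracting, at each station, $\omega$ times its height. This lowers $(A^T\y)_j$ by $\omega/K$ for each edge column and leaves the other columns unaffected. Thus $A^T\y'\le\bz$. By \eqref{eq:c}, we also have $\b^T\y'=1-2T\omega\ge1/2$ and $\Vert\y'\Vert_\infty\le\eta_0$. For every $\x\ge\bz$, therefore,
\[
 \left\Vert\frac{A\x}{8}-\frac{\b}{8W}\right\Vert_1\ge\frac{1}{\eta_0}\left(\frac{\b}{8W}-\frac{A\x}{8}\right)^T\y'\ge\frac1{16\eta_0W}\ge\eps.\qedhere
\]
\end{proof}

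For packing we shift the coefficients to make them nonnegative; see \cite{KWZ} for an earlier reduction from signed systems to packing. The bound on $\sum_a|y_a|\kappa_{ag}$ is what prevents a loss of accuracy here.

\begin{proof}[Proof of Theorem~\ref{thm:packing}]
Maximize $\one^T\x$ over $\x\ge\bz$, subject to $\sum_{j\in g}x_j\le m_g$ for every group and to
\begin{equation}\label{eq:shifted}
 \sum_g\sum_{j\in g}(\kappa_{ag}\pm A_{aj})x_j\le\sum_g\kappa_{ag}m_g\pm b_a
\end{equation}
for every row $a$ and both signs. All coefficients are nonnegative. The right-hand sides do not depend on the inputs and are positive; at the source and the sink they are $2\pm1$. Multiplication by $2NRK/\gamma$ makes all data integers and all coefficients at most $n$. The dimensions and $W$ are also at most $n$. If the two rows \eqref{eq:shifted} take the place of row $a$ and the group constraints come last, the stream has the form \eqref{eq:order}.

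For a feasible $\x$, let $\sigma_g:=m_g-\sum_{j\in g}x_j\ge0$. The objective is $W-\sum_g\sigma_g$, and \eqref{eq:shifted} is equivalent to
\[
 |(A\x-\b)_a|\le\sum_g\kappa_{ag}\sigma_g.
\]
In case (i) of Lemma~\ref{lem:network}, the optimal value is thus $W$. In case (ii), there are $2T$ groups of edge columns, each of mass $K$, so $\y^TA\x\le2T\omega\le1/2$. Hence
\[
 \frac12\le\y^T(\b-A\x)\le\sum_g\sigma_g\sum_a|y_a|\kappa_{ag}\le20\eta_0\sum_g\sigma_g.
\]
By \eqref{eq:c}, the objective is at most $W-1/(40\eta_0)\le(1-\eps)W$.
\end{proof}

\section{Relating passes to the iterations of first-order methods}\label{sec:fom}
One pass can compute a batch of finite-precision products with $A$ and $A^T$, or fetch any set of entries chosen before the pass, as long as the results fit in memory. Our theorems therefore bound the number of such steps in any method that respects the memory limit.

\subsection{Linear programs with bounded optimizers}
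The analysis of FWLP-P assumes optimizers with $2\Vert\x^*\Vert_1\le\xi$ and $2\Vert\y^*\Vert_\infty\le\eta$. It bounds three errors: the $\ell_1$-norm of the primal residual, the largest dual violation, and the duality gap \cite[Theorem 2]{HV}. The lower bound persists under the same assumptions.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:lp}, consider standard-form LPs with $n+1$ rows, $3n+1$ columns of $\ell_1$-norm at most two, and optimizers for which $\xi=4$ and $\eta=2$ are valid. A streaming algorithm with $n^{2-\delta}$ bits needs at least $L$ passes to output, with probability $3/5$, a pair with $\x\ge\bz$ and all three errors at most $\eps/5$.
\end{corollary}
\begin{proof}
With $A$ and $\b$ from Theorem~\ref{thm:lp}, minimize $\one^T\s+\one^T\s'$ subject to $A\x+\s-\s'=\b$ and $\one^T\x+t=1$, all variables being nonnegative. The optimal value $p^*$ is either zero or at least $\eps$. It is at most one, so primal optimizers have $\ell_1$-norm at most two.

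A dual optimizer $(\y,y_0)$ satisfies $\Vert\y\Vert_\infty\le1$ and $y_0=-\max\{0,\max_j(A^T\y)_j\}\in[-1,0]$. Thus $\xi=4$ and $\eta=2$ are valid. By weak duality against these optimizers (see \cite[Lemmas 3 and 4]{HV}), the primal objective of the output lies in $[p^*-\eps/5,\,p^*+3\eps/5]$. This distinguishes the two cases.
\end{proof}

\subsection{Exact matrix-vector products}
Exact real products can carry unboundedly many bits, but a little noise removes this advantage. The next result extends the lower bound of \cite{DK}, up to logarithmic factors, to randomized algorithms and to large batches of products. The Gaussian conditioning in its proof is standard; see, e.g., \cite{BHSW}.

\begin{corollary}
Fix $\delta\in(0,1)$, let $n$ be large, and let $n^{-\delta/50}\le\eps\le1/2$. Suppose that a randomized algorithm estimates the value of every bounded problem \eqref{eq:packing} of size at most $n\times n$ to relative error $\eps/2$, with probability $2/3$. Suppose that it accesses $A$ only through at most $n^{1-\delta}$ exact products with $A$ and $A^T$, submitted in rounds. Then it needs at least $\lfloor c'/(\eps\log^5n)\rfloor$ rounds, where $c'>0$ depends only on $\delta$.
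\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:packing} with $\delta/2$ and $2\eps$ in place of $\delta$ and $\eps$. Let $\tilde A=A+n^{-4}(n\one\one^T+Z)$, where $Z$ has independent standard Gaussian entries. With probability $1-o(1)$, we have $A\le\tilde A\le A+2n^{-3}\one\one^T$. Since $W\le n$ and $\b\ge\one$, the optimal value then changes by a factor of at most $1+2n^{-2}$. Running the algorithm on $\tilde A$ thus distinguishes the two cases with probability $2/3-o(1)$.

We simulate this run with one pass per round. By Gram-Schmidt orthogonalization, we may assume that the queries on each side are orthonormal. Consider them one at a time. For a new right query $\bv$, the component of $\tilde A\bv$ in the span of the earlier left queries is determined by the earlier answers. Conditionally on those answers, the orthogonal component is distributed as the projection of $A\bv+n^{-3}\one\one^T\bv+n^{-4}\bm{g}$, with $\bm{g}$ a fresh standard Gaussian vector. Left queries are symmetric.

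In this formula, replace $A\bv$ by $A\hat\bv$, where $\hat\bv$ is $\bv$ rounded to multiples of $n^{-10}$. The mean moves by at most $n^{-7}$ in Euclidean norm, so the law of the answer changes by at most $n^{-3}$ in total variation. The total change over all queries is $o(1)$.

All the rounded products of a round can be computed in one pass. Storing those of all rounds takes $\bigO(n^{2-\delta}\log n)\le n^{2-\delta/2}$ bits, and together with the free randomness they determine the state of the simulation. Theorem~\ref{thm:packing} now gives the bound.
\end{proof}

\section{Conclusion}
We showed that, with $n^{2-\delta}$ bits of memory and $\eps\ge n^{-\delta/25}$, both the saddle point form of an LP and the packing problem require $\Omega(1/(\eps\log^5n))$ passes over the matrix in a worst-case order. Within this range, the $1/\eps$ rate of the best first-order methods can be improved by at most logarithmic factors, whatever information about the matrix a method chooses to keep.

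Some restriction on the order of access is necessary. An algorithm that can sample entries at will, in proportion to their size, solves the normalized problem \eqref{eq:saddle} with about $n/\eps^2$ accesses \cite{JS}. We do not know whether the lower bound holds for a randomly ordered stream.

The construction also relies on columns with many nonzero entries, so it says nothing about bipartite matching. Finally, we have not optimized the power of the logarithm or the range of $\eps$. It would be interesting to know the trade-off between passes and memory when $\eps$ is as small as $1/n$.

\end{document}
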